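# A short proof of the optimal parameter theorem for the modified SSOR method on block two-by-two linear systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Xie and Ma proposed a two-parameter SSOR (MSSOR) iteration for $(W+\mathrm{i}T)f=g$, where $W$ and $T$ are real symmetric and $W$ is positive definite. We give a short, self-contained derivation of its optimal parameters and optimal convergence factor. The determinant and the trace of one $2\times2$ matrix each bound the spectral radius from below, and both bounds are attained where they meet. The theorem as originally printed is false: $\mu_{\min}$ must be replaced by the spectral radius of $W^{-1}T$, and the parameter formulae need correction. We prove the corrected theorem over all real parameters and identify every minimizer.

**KEYWORDS:** MSSOR method, optimal convergence factor, complex symmetric system, trace, determinant

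**MSC2010:** 65F10

## INTRODUCTION

Let $W,T\in\mathbb{R}^{n\times n}$ be symmetric, with $W$ positive definite. Separating real and imaginary parts in $(W+\mathrm{i}T)(u+\mathrm{i}v)=p+\mathrm{i}q$ gives

$$Ax\equiv\begin{pmatrix}W&-T\\ T&W\end{pmatrix}\begin{pmatrix}u\\ v\end{pmatrix}=\begin{pmatrix}p\\ q\end{pmatrix}\equiv b. \tag{1}$$

Several relaxation methods have been analysed for (1). Salkuyeh et al [1] optimized the block SOR iteration, under the name GSOR, and Hezari et al [2] added a preconditioner. Liang and Zhang [3] treated SSOR. Xie and Ma [4] then gave the two sweeps of SSOR separate parameters. With $A=D-L-U$ and

$$D=\begin{pmatrix}W&0\\0&W\end{pmatrix},\quad L=\begin{pmatrix}0&0\\-T&0\end{pmatrix},\quad U=\begin{pmatrix}0&T\\0&0\end{pmatrix},$$

their MSSOR scheme is

$$\begin{aligned}(D-\omega L)x^{(j+\frac12)}&=\big((1-\omega)D+\omega U\big)x^{(j)}+\omega b,\\ (D-\tau U)x^{(j+1)}&=\big((1-\tau)D+\tau L\big)x^{(j+\frac12)}+\tau b.\end{aligned} \tag{2}$$

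Their main result, Theorem 2 of Ref. 4, concerns the best choice of $\omega$ and $\tau$. The argument multiplies out the iteration matrix, solves a quadratic for its eigenvalues, and divides into cases by the sign of the discriminant. The printed statement needs the corrections described in Remark 2.

The shortest earlier route known to us combines two results. The first is that, for a two-block ordering, (2) has the eigenvalues of SOR with parameter $\omega+\tau-\omega\tau$. This goes back to D'Sylva and Miles [5] and Lynn [6]; see also Young [7]. The second is the SOR optimum, Theorem 2 of Ref. 1. Its proof follows the intersections of a rotating line with a parabola until they merge, treats complex roots separately, and uses an envelope argument to compare the eigenvalues of $W^{-1}T$.

We keep the classical reduction, which we prove in a few lines, and replace the whole optimization by the two inequalities (8). The first is Kahan's determinant bound [8]. The second is the triangle inequality applied to a trace. Our contribution is the observation that these two already force the optimal parameter. Thus there is no discriminant case analysis, no tracking of roots and no envelope argument, and no root-location criterion is used.

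Related ideas occur in optimization. Arjevani [9] bounds the root radius of a polynomial from one of its values without finding the roots. The fact that all eigenvalues lie on a circle at the optimum is familiar from both SOR [7] and the heavy-ball method [10].

## THE MSSOR ITERATIVE METHOD

Throughout, $\omega$ and $\tau$ are real, $\rho$ denotes the spectral radius, and

$$S=W^{-1}T,\qquad s=\rho(S),\qquad \sigma=\omega+\tau-\omega\tau,\qquad \eta=1-\sigma=(1-\omega)(1-\tau).$$

To find the iteration matrix, put $b=0$. One step of (2) updates $u,v,v,u$ in this order, with parameters $\omega,\omega,\tau,\tau$. Hence the iteration matrix is

$$\mathbb{H}_{\omega\tau}=E_\tau F_\tau F_\omega E_\omega,\qquad E_t=\begin{pmatrix}(1-t)I&tS\\0&I\end{pmatrix},\quad F_t=\begin{pmatrix}I&0\\-tS&(1-t)I\end{pmatrix}. \tag{3}$$

The map $E_t$ keeps $v$ and multiplies $u-Sv$ by $1-t$. The map $F_t$ keeps $u$ and multiplies $v+Su$ by $1-t$. Therefore

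$$E_\omega E_\tau=E_\sigma,\qquad F_\tau F_\omega=F_\sigma. \tag{4}$$

## THE OPTIMAL PARAMETERS OF THE MSSOR METHOD

We first record the sum and product of each pair of eigenvalues.

**Lemma 1** *Let $W$ be symmetric positive definite and $T$ symmetric. The eigenvalues $\mu$ of $S$ are real. The eigenvalues of $\mathbb{H}_{\omega\tau}$ form $n$ pairs $\lambda,\lambda'$, one for each $\mu$, with*

$$\lambda\lambda'=\eta^2,\qquad \lambda+\lambda'=2\eta-\sigma^2\mu^2. \tag{5}$$

*Proof*: The matrix $S$ is similar to the symmetric matrix $W^{-1/2}TW^{-1/2}$, so it is diagonalizable over $\mathbb{R}$. Expanding $u$ and $v$ in an eigenbasis splits (3) into $2\times2$ blocks, with $S$ replaced by $\mu$. In each block, moving the factor $E_\tau$ from the left end to the right end preserves the trace and determinant. By (4), the resulting product is

$$F_\sigma E_\sigma=\begin{pmatrix}1&0\\-\sigma\mu&\eta\end{pmatrix}\begin{pmatrix}\eta&\sigma\mu\\0&1\end{pmatrix},$$

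which has determinant $\eta^2$ and trace $2\eta-\sigma^2\mu^2$. □

The convergence region follows at once; its SOR counterpart is Theorem 1 of Ref. 1. It is not needed for the proof of Theorem 2.

**Theorem 1** *Let $W$ be symmetric positive definite and $T$ symmetric. Then $\rho(\mathbb{H}_{\omega\tau})<1$ if and only if $0<\sigma<2/(1+s)$.*

*Proof*: Either condition implies $|\eta|<1$, the first by (5). So assume $|\eta|<1$, that is, $0<\sigma<2$. The numbers $\lambda,\lambda'$ are the roots of

$$\phi(z)=(z-\eta)^2+\sigma^2\mu^2z.$$

Nonreal roots have modulus $|\eta|<1$, and $\phi>0$ on $[1,\infty)$. Since $\lambda\lambda'<1$, at most one root, counted with multiplicity, lies in $(-\infty,-1]$. Hence none lies there exactly when $\phi(-1)=(2-\sigma)^2-\sigma^2\mu^2>0$. This holds for every $\mu$ exactly when $\sigma s<2-\sigma$. □

This contains Theorem 1 of Ref. 4, where the algorithm takes $\omega,\tau\in(0,2)$ and so $\sigma>0$. Condition (i) there asks that $s\leqslant1$ and that $\omega,\tau$ lie on the same side of $1$, which gives $\sigma<1\leqslant2/(1+s)$. Conditions (ii) and (iii), for $s>1$, are the inequality $\sigma<2/(1+s)$ solved for $\tau$ when $\omega<1$ and $\omega>1$, respectively.

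We now come to the main theorem.

**Theorem 2** *Let $W$ be symmetric positive definite and $T$ symmetric, and put $\varsigma=2/(1+\sqrt{1+s^2})$. Then*

$$\min_{\omega,\tau\in\mathbb{R}}\rho(\mathbb{H}_{\omega\tau})=1-\varsigma=1-\frac{2}{1+\sqrt{1+\rho(S)^2}}, \tag{6}$$

*and the minimum is attained if and only if $\omega+\tau-\omega\tau=\varsigma$. For every $k>0$, the optimal parameters subject to $\omega=k\tau$ are exactly*

$$\tau_{\rm opt}=\frac{1+k\pm\sqrt{(1+k)^2-4k\varsigma}}{2k},\qquad \omega_{\rm opt}=k\tau_{\rm opt}, \tag{7}$$

*and they attain (6).*

*Proof*: The definition of $\varsigma$ gives $0<\varsigma\leqslant1$ and $\varsigma^2s^2=4(1-\varsigma)$. Write $r=\rho(\mathbb{H}_{\omega\tau})$. Applying (5) to an eigenvalue with $|\mu|=s$, we obtain

$$|1-\sigma|=|\eta|=\sqrt{|\lambda\lambda'|}\leqslant r,\qquad \sigma^2s^2=2\eta-\lambda-\lambda'\leqslant4r. \tag{8}$$

Suppose that $r\leqslant1-\varsigma$. The first inequality gives $\sigma\geqslant\varsigma$, and the second gives $\sigma^2s^2\leqslant\varsigma^2s^2$. Hence $\sigma=\varsigma$. (If $s=0$, then $\varsigma=1$ and the first inequality alone gives this.)

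Conversely, suppose that $\sigma=\varsigma$. Then $0\leqslant\sigma^2\mu^2\leqslant\varsigma^2s^2=4\eta$ for every $\mu$. By (5), each pair has product $\eta^2$ and sum $2\eta\cos\theta$ for some real $\theta$, so it is $\eta e^{\pm\mathrm{i}\theta}$. Thus $r=\eta=1-\varsigma$. This proves (6) and identifies all minimizers.

For $\omega=k\tau$, the equation $\sigma=\varsigma$ reads

$$k\tau^2-(1+k)\tau+\varsigma=0. \tag{9}$$

Its roots are (7), and they are real because $(1+k)^2\geqslant4k\geqslant4k\varsigma$. □

**Remark 1** Ref. 4 takes $0<k<1$ and restricts the parameters by its conditions (i)–(iii). This does not change the optimal value. If $T\neq0$, the left side of (9) equals $\varsigma>0$ at $\tau=0$ and $\varsigma-1<0$ at $\tau=1$. The minus sign in (7) therefore gives $\omega,\tau\in(0,1)$. Since $\varsigma<2/(1+s)$, this pair satisfies (i) or (ii). Evaluating at $\tau=2$ shows that the plus sign gives a pair in $(0,2)^2$ exactly when $k>1-\varsigma/2$. If $T=0$, the value $0$ is attained when $\omega=1$ or $\tau=1$, on the boundary of region (i).

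**Remark 2** The statement printed in Ref. 4 differs from Theorem 2 in two ways. It has $\mu_{\min}$ in place of $\rho(S)$, both in $\varsigma$ and in (6). It also gives

$$\tau_{\rm opt}=\frac{1+k\pm\sqrt{(1+k)^2-4k^2\varsigma}}{2k},\qquad \omega_{\rm opt}=\frac{\tau_{\rm opt}}{k}, \tag{10}$$

which conflicts with its own hypotheses $\omega=k\tau$ and $0<k<1$. Examples 1 and 2 show that both corrections are necessary.

**Remark 3** The case $k=1$ is the SSOR method of Ref. 3. For $T\neq0$, formula (7) becomes $\omega_{\rm opt}=1\pm(\sqrt{1+s^2}-1)/s$. The case $\tau=0$ is the GSOR method of Ref. 1, and Theorem 2 returns its optimal parameter $\omega=\varsigma$.

## ACCELERATED VARIANT OF THE MSSOR METHOD

The accelerated method (AMSSOR) of Ref. 4 multiplies the complex system by $1-\mathrm{i}$ before applying (2). This replaces $W$ and $T$ by $\hat W=W+T$ and $\hat T=T-W$. Whenever $\hat W$ is positive definite, Theorems 1 and 2 apply with $s$ replaced by

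$$\hat s=\rho\big((I+S)^{-1}(S-I)\big)=\max_\mu\left|\frac{\mu-1}{\mu+1}\right|.$$

If $T$ is positive semidefinite, then $\hat W$ is positive definite and $\hat s\leqslant1$. The converse step in the proof of Theorem 2 uses only an upper bound on the eigenvalue moduli, so we may run it with the bound $1$. Every pair with $\omega+\tau-\omega\tau=2/(1+\sqrt2)$ then gives AMSSOR the convergence factor $3-2\sqrt2\approx0.172$, with no eigenvalue estimate required. Hezari et al [2] obtained this constant for preconditioned GSOR.

## NUMERICAL EXAMPLES

Both examples can be checked by hand.

**Example 1** Let $W=I_2$ and $T=\operatorname{diag}(3/4,\,4/3)$. Then $s=4/3$ and $\varsigma=3/4$, so the optimal factor is $1/4$. Using $\mu_{\min}=3/4$ instead would give $\varsigma=8/9$ and the factor $1/9$. No parameters achieve this, since (8) with $r=1/9$ requires both $\sigma\geqslant8/9$ and $\sigma\leqslant1/2$. In fact, the method is not convergent at $\sigma=8/9$, because $8/9>6/7=2/(1+s)$.

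**Example 2** Let $n=1$, $W=1$, $T=4/3$ and $k=1/2$. Here $\mu_{\min}=\rho(S)$, so $\varsigma=3/4$ under either definition. Formula (7) gives $\tau=(3\pm\sqrt3)/2$ and $\omega=\tau/2$, for which $\sigma=3/4$. Formula (10) gives $\tau=(3\pm\sqrt6)/2$ and $\omega=2\tau$, for which $\sigma=-3\mp\tfrac32\sqrt6$. Neither of these last two pairs is optimal.

## CONCLUSIONS

For $W$ symmetric positive definite and $T$ symmetric, the corrected optimal parameter theorem for MSSOR follows from one determinant bound and one trace bound. The optimal pairs are precisely the solutions of $(1-\omega)(1-\tau)=1-\varsigma$. They include a GSOR choice and an SSOR choice, so the three methods have the same optimal asymptotic convergence factor.

## REFERENCES

1. Salkuyeh DK, Hezari D, Edalatpour V (2015) Generalized successive overrelaxation iterative method for a class of complex symmetric linear system of equations. *Int J Comput Math* **92**, 802–15. Theorem numbers refer to arXiv:1403.5902.
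2. Hezari D, Edalatpour V, Salkuyeh DK (2014) Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations. arXiv:1410.2375.
3. Liang ZZ, Zhang GF (2016) On SSOR iteration method for a class of block two-by-two linear systems. *Numer Algorithms* **71**, 655–71.
4. Xie Y, Ma C (2019) A modified SSOR iterative method for a class of block two-by-two linear systems. *ScienceAsia* **45**, 187–93.
5. D'Sylva E, Miles GA (1964) The S.S.O.R. iteration scheme for equations with $\sigma_1$ ordering. *Comput J* **6**, 366–7.
6. Lynn MS (1964) On the equivalence of SOR, SSOR and USSOR as applied to $\sigma_1$-ordered systems of linear equations. *Comput J* **7**, 72–5.
7. Young DM (1971) *Iterative Solution of Large Linear Systems*, Academic Press.
8. Kahan W (1958) Gauss–Seidel methods of solving large systems of linear equations. PhD thesis, University of Toronto.
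9. Arjevani Y (2014) On lower and upper bounds in smooth strongly convex optimization: a unified approach via linear iterative methods. arXiv:1410.6387.
10. Goujaud B, Taylor A, Dieuleveut A (2023) Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
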